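\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\renewcommand{\d}{\mathrm d}
\newcommand{\bN}{\mathbf N}
\newcommand{\bL}{\mathbf L}
\newcommand{\bM}{\mathbf M}
\newcommand{\cS}{\mathcal S}
\newcommand{\tXi}{\tilde\Xi}
\newcommand{\tL}{\tilde{\mathbf L}}
\newcommand{\dKR}{\mathbf{d_{KR}}}
\newcommand{\dTV}{d_{TV}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Poisson approximation for stabilizing functionals of determinantal point processes without couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60G55. Secondary 60F05, 60D05.}
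\keywords{determinantal process, Ginibre process, Kantorovich--Rubinstein distance, negative association, Poisson approximation, Stein's method}

\begin{abstract}
We give a short proof of Otto's Poisson approximation theorem for stabilizing thinnings of a stationary determinantal process with Hermitian kernel, in a window of finite volume. One correlation inequality replaces all couplings. The monotonicity and packing assumptions on the score are not needed, and the constant is explicit. The statement of the arXiv version has to be corrected in one place, namely the distance at which the decay of the kernel is evaluated, as we show by a counterexample. We also rederive the Poisson limit for large nearest neighbor balls in the Ginibre process.
\end{abstract}

\maketitle

\section{Introduction}

Determinantal point processes are a basic model for random points that repel each other. Let $\xi$ be such a process on $\R^d$, stationary and with a Hermitian kernel $K$. A score $g$ with values in $\{0,1\}$ selects some of its points in a window $W$ of finite volume, which gives the point process
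\[
\Xi=\sum_{x\in\xi\cap W}g(x,\xi)\,\delta_x .
\]
If points are selected rarely, by a local rule and not in clusters, then $\Xi$ should be close to a Poisson process.

Bounds of this kind are known when the underlying process is Poisson \cite{DST,BSY} or Gibbs \cite{LO,HOS}. For determinantal processes the result is due to Otto \cite[Theorem 1]{O}. (All numbers and comments concerning \cite{O} refer to the arXiv version of February 2024; we make no claim about the wording of the journal version.) His proof starts from the coupling bound of \cite{BSY}. It uses Strassen's theorem to couple $\xi$ with its Palm version with respect to $\Xi$, separately for increasing and for decreasing scores. It then estimates the number of points at which the coupled processes differ, and finally the number of scores affected by these points, which requires a packing condition on $g$.

We avoid all these steps. In Stein's method, the distant part of $\Xi$ enters only through a function $H$ with values in $[-1,1]$. One more point of $\xi$ changes $H$ by at most $2$, no matter how many scores it affects. Hence $H$ becomes increasing when twice a point count is added to it, and the score becomes increasing in the same way. Negative association and stochastic domination then bound the dependence between the score and $H$ by that between two point counts, which is explicit. This gives the following.

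(i) We prove Otto's bound for all scores that stabilize with respect to a stopping set, without monotonicity or packing conditions and with an absolute constant (Theorem \ref{th:main}). Our statement differs from the printed one in the distance at which the decay of $K$ is evaluated. Example \ref{ex} shows that the printed distance cannot be kept.

(ii) We deduce Otto's limit theorem for large nearest neighbor balls in the Ginibre process, with a corrected normalization (Theorem \ref{th:gin}).

The tools are classical. The Stein identity is that of Barbour and Brown \cite{B,BB}, used for the Kantorovich--Rubinstein distance in \cite{DST,BSY}. The decomposition into two local terms and a long-range term is that of \cite{AGG,BB}. Adding a linear statistic to make a function monotone is a device of Newman \cite{N} and of Bulinski and Shabanovich \cite{BS}. Poinas, Delyon and Lavancier \cite[Theorem 2.5]{PDL} used it to prove a covariance inequality for associated point processes, and Lemma \ref{le:dec} is a Palm version of their inequality, proved by the same device. It also appears in \cite{O}, applied to the score alone. Our contribution is the observation that applying it to the Stein function as well makes the couplings unnecessary.

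Section \ref{s:model} states the results. Section \ref{s:pre} recalls three standard properties of determinantal processes, all of which \cite{O} uses too, and proves two lemmas. Theorems \ref{th:main} and \ref{th:gin} are proved in Sections \ref{s:pr1} and \ref{s:pr2}.

\section{Model and main results}\label{s:model}

Let $\bN$ and $\widehat\bN$ be the spaces of locally finite and of finite counting measures on $\R^d$. We write $\omega\cap A$ for the restriction of $\omega\in\bN$ to $A$. A function $f$ on $\bN$ is \emph{determined by $A$} if $f(\omega)=f(\omega\cap A)$ for all $\omega$. Further, $|A|$ is the volume of $A$, $A_x:=x+A$, $A\oplus B$ is the Minkowski sum, and $\dist(A,B):=\inf\{\|a-b\|:a\in A,\,b\in B\}$. The closed ball with center $x$ and radius $s$ is $B_s(x)$, and $B_s:=B_s(o)$, where $o$ is the origin.

For finite measures put $\dTV(\mu,\mu'):=\sup_A|\mu(A)-\mu'(A)|$. The Kantorovich--Rubinstein distance of two finite point processes is
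\[
\dKR(\Xi,\zeta):=\sup_{h\in\mathrm{Lip}}|\E h(\Xi)-\E h(\zeta)|,
\]
where $\mathrm{Lip}$ consists of the measurable $h:\widehat\bN\to\R$ that are $1$-Lipschitz for $\dTV$.

Throughout, $K$ is the Hermitian kernel of a locally trace class operator on $L^2(\R^d)$ with $0\le K\le I$, and $\xi$ is the point process with correlation functions $\rho^{(m)}(x_1,\dots,x_m)=\det(K(x_i,x_j))_{i,j\le m}$. We assume that $\xi$ is stationary with intensity $\rho\in(0,\infty)$ and that
\begin{equation}\label{e:decay}
|K(x,y)|\le\phi(\|x-y\|),\qquad x,y\in\R^d,
\end{equation}
for a decreasing function $\phi$. We set $\phi(\infty):=0$. The Palm versions of $\xi$ at one and two points are $\xi^x$ and $\xi^{x,y}$.

A \emph{score} is a measurable map $g:\R^d\times\bN\to\{0,1\}$. It is \emph{stabilizing} with respect to the stopping set $\cS$ if $\cS(x,\omega)$ is a closed set, depending measurably on $(x,\omega)$, such that for all $x$, $\omega$ and all closed $Z\subset\R^d$,
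\begin{equation}\label{e:stop}
g(x,\omega)=g(x,\omega\cap\cS(x,\omega)),\qquad
\cS(x,\omega)\subset Z\iff\cS(x,\omega\cap Z)\subset Z .
\end{equation}
Given Borel sets $o\in S\subset T$, define
\[
\tilde g(x,\omega):=g(x,\omega)\one\{\cS(x,\omega)\subset S_x\},\qquad
r:=\inf_{y\notin T}\dist(S,S_y)\in[0,\infty].
\]
As in \cite{O}, the indicator is understood to be measurable. If $S=B_s$ and $T=B_t$ with $t\ge2s$, then $r=t-2s$.

\begin{theorem}\label{th:main}
Let $\xi$ be as above and let $g$ be a stabilizing score. Let $W,S,T$ be Borel sets with $o\in S\subset T$ and $|W\oplus S|<\infty$. Let $\bL$ be the intensity measure of $\Xi=\sum_{x\in\xi\cap W}g(x,\xi)\delta_x$, and let $\zeta$ be a Poisson process with finite intensity measure $\bM$. Then
\begin{equation}\label{e:main}
\dKR(\Xi,\zeta)\le\dTV(\bL,\bM)+2(E_1+E_2+E_3)+F,
\end{equation}
where
\begin{align*}
E_1&:=\rho\int_W\P(\cS(x,\xi^x)\not\subset S_x)\,\d x,\\
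E_2&:=\rho^2\int_W\int_{W\cap T_x}\E[\tilde g(x,\xi^x)]\,\E[\tilde g(y,\xi^y)]\,\d y\,\d x,\\
E_3&:=\rho^2\int_W\int_{W\cap T_x}\E[\tilde g(x,\xi^{x,y})\tilde g(y,\xi^{x,y})]\,\d y\,\d x,\\
F&:=6\rho\,|W|\,|W\oplus S|\,\phi(r).
\end{align*}
If $r>0$, then $F$ may be replaced by $F':=2(1+5\rho|S|)\,|W|\,|W\oplus S|\,\phi(r)^2$.
\end{theorem}

The Ginibre process on $\mathbb C=\R^2$ has kernel $K(z,w)=\pi^{-1}e^{z\bar w-(|z|^2+|w|^2)/2}$, so that $\rho=\pi^{-1}$ and we may take $\phi(t)=\pi^{-1}e^{-t^2/2}$.

\begin{theorem}\label{th:gin}
Let $\xi$ be the Ginibre process and let $\nu$ be a stationary Poisson process on $\R^2$ of intensity $\tau>0$. There are radii $v_n$, $n\in[1,\infty)$, with $v_n^4\sim8\log n$ as $n\to\infty$, such that
\[
\Psi_n:=\sum_{x\in\xi\cap B_n}\one\{\xi(B_{v_n}(x)\setminus\{x\})=0\}\,\delta_{x/n}
\]
satisfies $\dKR(\Psi_n,\nu\cap B_1)\le Cn^{\varepsilon-1/8}$ for all $n\ge1$ and $\varepsilon>0$, with $C=C(\tau,\varepsilon)$.
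\end{theorem}

\begin{remark}
(i) Up to misprints in $E_1$, the inequality of \cite[Theorem 1]{O} is \eqref{e:main} with last term
\begin{equation}\label{e:otto}
c\,\|K\|\max(|S|,1)\,|W\oplus S|^2\,\phi(d(T,S)),
\end{equation}
where $\|K\|=\sup|K|$ and $d(T,S)$ is the Hausdorff distance. Since $\rho\le\|K\|$ and $|W|\le|W\oplus S|$, our $F$ is at most \eqref{e:otto} with $c=6$ and with $r$ in place of $d(T,S)$.

(ii) In \cite{O} the score is also assumed to be monotone and to satisfy the packing condition $\sum_{x\in\omega\cap A}g(x,\omega)<\alpha|A|$ for all Borel sets $A$. Taken literally, this fails for every score when $|A|=0$. The proof there uses it only for translates of $S$. With that reading, the bound with \eqref{e:otto} is false, by Example \ref{ex}. The reason is that a score at $y\notin T_x$ depends on $S_y$, which may overlap $S_x$.

(iii) Theorem \ref{th:main} does give the term \eqref{e:otto} itself in two ways. First, it is always valid with $c=6$ if $E_2$ and $E_3$ are computed with the set $T\cup\{y:\dist(S,S_y)<d(T,S)\}$. For $S=B_s$ and $T=B_t$ with $t>s$, this changes the radius $t$ to $t+s$. Second, by the bound with $F'$, the printed inequality holds as it stands, with $c=2(1+5\rho)$, whenever $r>0$ and $\phi(r)^2\le\|K\|\phi(d(T,S))$. This covers the Ginibre process with $t\ge5s>0$.

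(iv) In \cite[Theorem 2]{O} one finds $v_n^4\sim4\log n$ and the rate $n^{\varepsilon-1/16}$. These values belong to a window of radius $\sqrt n$, and Theorem \ref{th:gin} gives them when $n$ is replaced by $\sqrt n$.
\end{remark}

\begin{example}\label{ex}
Let $d=1$ and $K(x,y)=\phi(|x-y|)$ with $\phi(t)=\frac12(1-t)_+$. The Fourier transform of $\phi(|\cdot|)$ has values in $[0,\frac12]$, so $0\le K\le\frac12I$. Put
\[
J=[-2,2],\quad W_+=(4,5),\quad W_-=(-5,-4),\quad W=W_+\cup W_-,\quad S=[-7,7],\quad T=[-8,8].
\]
Let $g(x,\omega)=\one\{\omega((J\cup W_\pm)\setminus\{x\})=0\}$ for $x\in W_\pm$, and $g(x,\cdot)=0$ for $x\notin W$. This score is decreasing, stabilizes with $\cS(x,\omega)=S_x$, and selects at most two points. We have $d(T,S)=\dist(S,T^c)=1$, so \eqref{e:otto} vanishes with either distance. Since $W\cap T_x=W_\pm$ for $x\in W_\pm$, also $E_1=E_3=0$.

The restrictions of $\xi$ to $J$, $W_+$ and $W_-$ are independent, because $K$ vanishes between these sets. The eigenvalues $\lambda_j$ of $K$ on $J$ lie in $[0,\frac12]$ and sum to $2$. Thus $p:=\P(\xi(J)=0)=\prod_j(1-\lambda_j)$ satisfies $0<p\le e^{-2}<\frac16$. For $N=\xi(W_\pm)$ we have $q:=\P(N=1)\ge\E N-\E[N(N-1)]\ge\frac14$. Now $\bL(W_\pm)=pq$ and $E_2=2p^2q^2$. With $\bM=\bL$ and the test function $\one\{\omega(\R)\ge2\}$ we obtain
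\[
\dKR(\Xi,\zeta)\ge pq^2-\tfrac12(2pq)^2>4p^2q^2=2(E_1+E_2+E_3).
\]
\end{example}

\section{Preliminaries}\label{s:pre}

\subsection{Palm calculus and negative association}

Palm versions are defined by
\[
\E\sum_{x\in\xi}f(x,\xi)=\rho\int\E f(x,\xi^x)\,\d x,\qquad
\E\sum_{x,y\in\xi,\ x\ne y}f(x,y,\xi)=\iint\E f(x,y,\xi^{x,y})\,\rho^{(2)}(x,y)\,\d y\,\d x
\]
for measurable $f\ge0$, and $\xi^{x!}:=\xi^x-\delta_x$. Since $\rho^{(2)}=\rho^2-|K|^2\ge0$, we have $\rho^{(2)}\le\rho^2$ and $|K|\le\rho$ almost everywhere. We use the following facts, in which all kernels are locally trace class positive contractions.

\begin{itemize}
\item[(P)] For almost every $x$, the process $\xi^{x!}$ is determinantal with kernel
\[
K^x(y,z)=K(y,z)-K(y,x)K(x,z)/K(x,x),
\]
and $0\le K^x\le K$ as operators. Iteration gives the kernel of $\xi^{x,y}-\delta_x-\delta_y$. See \cite[Theorems 1.7 and 6.5]{ST}.
\item[(NA)] If $\eta$ is determinantal and $f,k$ are bounded, measurable, increasing and determined by disjoint Borel sets, then $\E[f(\eta)k(\eta)]\le\E f(\eta)\,\E k(\eta)$. See \cite[Theorem 3.7]{L}.
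\item[(D)] If $\eta_1,\eta_2$ are determinantal with kernels $K_1\le K_2$, then $\E k(\eta_1)\le\E k(\eta_2)$ for all bounded, measurable, increasing $k$. See \cite[Theorem 3]{G} and \cite[Section 3.7]{L}.
\end{itemize}

\subsection{Decay of correlation}

\begin{lemma}\label{le:dec}
For almost every $x$ the following holds. Let $A\ni x$ and $B$ be Borel sets of finite volume with $\dist(A,B)\ge r>0$, and put $\kappa:=\min(\rho,\phi(r))$. Let $G:\bN\to[0,1]$ and $H:\bN\to[-1,1]$ be measurable and determined by $A$ and $B$, respectively. Then
\[
\big|\E[G(\xi^x)H(\xi^x)]-\E G(\xi^x)\,\E H(\xi)\big|\le2(\rho^{-1}+5|A|)\,|B|\,\kappa^2 .
\]
\end{lemma}

\begin{proof}
Fix $x$ such that (P) holds, $K(x,x)=\rho$, and $|K(x,\cdot)|\le\rho$ almost everywhere. Consider the bilinear form
\[
\Gamma(f,k):=\E f(\xi^x)\,\E k(\xi)-\E[f(\xi^x)k(\xi^x)]
\]
for $f$ determined by $A$ and $k$ determined by $B$. Note that $k(\xi^x)=k(\xi^{x!})$, since $x\notin B$. If $f$ and $k$ are bounded and increasing and $f(\xi^x)\ge0$, then (NA) for $\xi^{x!}$ and (D) give
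\[
\E[f(\xi^{x!}+\delta_x)k(\xi^{x!})]\le\E f(\xi^x)\,\E k(\xi^{x!})\le\E f(\xi^x)\,\E k(\xi),
\]
that is, $\Gamma(f,k)\ge0$.

Let $U(\omega):=\omega(A)$ and $V(\omega):=2\omega(B)$. Adding points in $A$ raises $U$ by at least $1$ and changes $G$ by at most $1$, so $U\pm G$ are increasing. Likewise $V\pm H$ are increasing. Moreover $(U\pm G)(\xi^x)\ge0$, since $x\in A$. The point counts are square integrable, so by truncation the positivity of $\Gamma$ extends to these functions. Hence
\[
0\le\Gamma(U+G,V\pm H)+\Gamma(U-G,V\mp H)=2\Gamma(U,V)\pm2\Gamma(G,H),
\]
and so $|\Gamma(G,H)|\le\Gamma(U,V)$. By (P),
\begin{align*}
\tfrac12\Gamma(U,V)&=\E\xi^x(A)\,\big(\E\xi(B)-\E\xi^{x!}(B)\big)-\Cov\big(\xi^{x!}(A),\xi^{x!}(B)\big)\\
&=\E\xi^x(A)\,\rho^{-1}\int_B|K(x,z)|^2\,\d z+\int_A\int_B|K^x(y,z)|^2\,\d z\,\d y .
\end{align*}
Here $\E\xi^x(A)\le1+\rho|A|$. For almost all $(y,z)\in A\times B$ we have $|K(x,z)|\le\kappa$ and $|K^x(y,z)|\le|K(y,z)|+|K(x,z)|\le2\kappa$. The claim follows.
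\end{proof}

\subsection{Poisson process approximation}

The next lemma is the Stein identity of \cite{B,BB}. We include its proof.

\begin{lemma}\label{le:stein}
Let $h\in\mathrm{Lip}$ and let $\zeta$ be a Poisson process with finite intensity measure $\bM$. There is a measurable $u:\R^d\times\widehat\bN\to[-1,1]$ such that for all $\omega\in\widehat\bN$,
\begin{equation}\label{e:stein}
h(\omega)-\E h(\zeta)=\int u(x,\omega-\delta_x)\,\omega(\d x)-\int u(x,\omega)\,\bM(\d x).
\end{equation}
Replacing $\bM$ by a finite measure $\bM'$ in the last integral changes it by at most $\dTV(\bM,\bM')$.
\end{lemma}

\begin{proof}
Let $\omega_p$ arise from $\omega$ by keeping each point independently with probability $p$, and let $\zeta_q$ be an independent Poisson process with intensity measure $q\bM$. Put $\nabla_xh(\omega):=h(\omega+\delta_x)-h(\omega)$ and
\[
u(x,\omega):=\int_0^1\E\nabla_xh(\omega_p+\zeta_{1-p})\,\d p .
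\]
For $\omega=\delta_{x_1}+\dots+\delta_{x_n}$, the function $\Phi(p,q):=\E h(\omega_p+\zeta_q)$ equals
\[
\sum_{J\subset\{1,\dots,n\}}p^{\#J}(1-p)^{n-\#J}\,e^{-q\bM(\R^d)}\sum_{m\ge0}\frac{q^m}{m!}\int h\Big(\sum_{i\in J}\delta_{x_i}+\sum_{j=1}^m\delta_{y_j}\Big)\,\bM^m(\d y).
\]
Since $h$ grows at most linearly in the number of points, we may differentiate term by term, and find
\[
\partial_p\Phi=\sum_{i=1}^n\E\nabla_{x_i}h\big((\omega-\delta_{x_i})_p+\zeta_q\big),\qquad
\partial_q\Phi=\int\E\nabla_xh(\omega_p+\zeta_q)\,\bM(\d x).
\]
Integrating the derivative of $p\mapsto\Phi(p,1-p)$ over $[0,1]$ gives \eqref{e:stein}.

The Lipschitz property gives $|u(x,\omega)|\le1$ and $|u(x,\omega)-u(y,\omega)|\le1$. So $u(\cdot,\omega)$ takes its values in $[a-1,a]$ for some $a\in[0,1]$. The last claim follows, because the positive and the negative part of $\bM-\bM'$ each have mass at most $\dTV(\bM,\bM')$.
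\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{s:pr1}

\begin{proof}[Proof of Theorem \ref{th:main}]
We may assume that $W\ne\emptyset$, so that $|S|,|W|\le|W\oplus S|$. We may also assume that $r>0$. Indeed, the theorem for $T=\R^d$, where $r=\infty$, gives the bound $\dTV(\bL,\bM)+2E_1+4\rho^2|W|^2$. This implies \eqref{e:main} for $r=0$, because $\phi(0)\ge\rho$.

\emph{Step 1: Truncation.}
The function $\tilde g(x,\cdot)$ is determined by $S_x$. To see this, let $\omega$ and $\omega'$ agree on $S_x$, and suppose that $Z:=\cS(x,\omega)\subset S_x$. By \eqref{e:stop} we get $Z':=\cS(x,\omega')\subset Z$, and then in the same way $Z\subset Z'$. Thus $\tilde g(x,\omega')=g(x,\omega\cap Z)=\tilde g(x,\omega)$.

Let $\tXi[\omega]:=\sum_{x\in\omega\cap W}\tilde g(x,\omega)\delta_x$. The process $\tXi:=\tXi[\xi]$ has intensity measure $\tL(\d x)=\rho\one_W(x)\E\tilde g(x,\xi^x)\,\d x$. Fix $h\in\mathrm{Lip}$. Since $\tXi\le\Xi$ and $\E(\Xi-\tXi)(W)\le E_1$, both $|\E h(\Xi)-\E h(\tXi)|$ and $\dTV(\bL,\tL)$ are at most $E_1$. Lemma \ref{le:stein}, with $\omega=\tXi$ and $\bM'=\tL$, gives
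\begin{equation}\label{e:step1}
|\E h(\Xi)-\E h(\zeta)|\le\dTV(\bL,\bM)+2E_1+\Big|\E\sum_{x\in\tXi}u(x,\tXi-\delta_x)-\int\E u(x,\tXi)\,\tL(\d x)\Big| .
\end{equation}

\emph{Step 2: Nearby points.}
Let $H_x(\omega):=u(x,\tXi[\omega]\cap T_x^c)$, with $H_x(\omega):=0$ if the second argument is infinite. In \eqref{e:step1} we replace both $u(x,\tXi-\delta_x)$ and $u(x,\tXi)$ by $H_x(\xi)$. As $x\in T_x$, this has no effect unless $\tXi-\delta_x$, respectively $\tXi$, has a point in $T_x$. Since $|u|\le1$ and $\rho^{(2)}\le\rho^2$, the two errors are at most
\[
2\,\E\sum_{x\in\tXi}(\tXi-\delta_x)(T_x)\le2E_3\qquad\text{and}\qquad2\int\tL(T_x)\,\tL(\d x)=2E_2 .
\]
By the definition of $\xi^x$, what remains inside the absolute value is $\rho\int_W\Delta_x\,\d x$, where
\[
\Delta_x:=\E[\tilde g(x,\xi^x)H_x(\xi^x)]-\E\tilde g(x,\xi^x)\,\E H_x(\xi).
\]

\emph{Step 3: Distant points.}
Since $o\in S$, the function $H_x$ is determined by $\bigcup_{y\in W\setminus T_x}S_y$. This set has volume at most $|W\oplus S|$ and distance at least $r$ from $S_x$, and it is contained in a Borel set $B$ with the same two properties. Lemma \ref{le:dec} with $A=S_x$ and $G=\tilde g(x,\cdot)$ yields, for almost all $x\in W$,
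\[
|\Delta_x|\le2(\rho^{-1}+5|S|)\,|W\oplus S|\,\kappa^2 .
\]
Hence $\rho\int_W|\Delta_x|\,\d x\le F'$. Finally put $b:=|W\oplus S|\,\kappa$. From $\kappa\le\rho$, $|S|\le|W\oplus S|$ and the trivial bound $|\Delta_x|\le2$ we get
\[
|\Delta_x|\le\min(2b+10b^2,\,2)\le6b,
\]
by distinguishing $b\le\frac13$ from $b>\frac13$. Hence also $\rho\int_W|\Delta_x|\,\d x\le F$.
\end{proof}

\section{Proof of Theorem \ref{th:gin}}\label{s:pr2}

We follow \cite{O} in the choice of $S$ and $T$ and in using two disjoint discs to bound $E_3$. Interlacing of eigenvalues replaces the couplings and Chernoff bounds used there.

A determinantal process has no point in a disc $D$ with probability $\prod_j(1-\lambda_j)$, where $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of its kernel on $L^2(D)$; see \cite[Theorem 4.5.3]{HKPV}. The Ginibre kernel is $\sum_{j\ge1}e_j(z)\overline{e_j(w)}$ with $e_j(z)=(\pi(j-1)!)^{-1/2}z^{j-1}e^{-|z|^2/2}$, and $K^o$ is the same sum without its first term. The $e_j$ are orthogonal on $B_s$, so the eigenvalues of $K$ on $B_s$ are $\lambda_j(s)=\int_{B_s}|e_j|^2$, and
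\[
1-\lambda_j(s)=e^{-s^2}\sum_{i=0}^{j-1}\frac{s^{2i}}{i!}\ge e^{-s^2}.
\]
A translation conjugates $K$ by a function of modulus one, so the center of the disc plays no role. By \cite[Proposition 7.2.1]{HKPV}, $\P(\xi(B_s)=0)=e^{-(1/4+o(1))s^4}$ as $s\to\infty$. Therefore, for each fixed $m$,
\begin{equation}\label{e:hole}
p_m(s):=\prod_{j>m}(1-\lambda_j(s))=e^{-(1/4+o(1))s^4}.
\end{equation}
We have $\P(\xi^{x!}(B_s(x))=0)=p_1(s)$. By (P), the kernel of $\eta:=\xi^{x,y}-\delta_x-\delta_y$ differs from $K$ by an operator of rank at most two. By the min-max principle, its $j$th eigenvalue on any disc $D$ of radius $s$ is at least $\lambda_{j+2}(s)$. Thus
\begin{equation}\label{e:inter}
\P(\eta(D)=0)\le p_2(s).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:gin}]
It suffices to consider large $n$, since the distance in question is always at most $n^2+\pi\tau$. The function $p_1(s)=e^{s^2}\P(\xi(B_s)=0)$ is continuous and positive, with $p_1(0)=1$. By \eqref{e:hole} we can choose $v=v_n$ with $p_1(v)=\pi\tau/n^2$, and then $v^4\sim8\log n$.

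Apply Theorem \ref{th:main} with $g(x,\omega)=\one\{\omega(B_v(x)\setminus\{x\})=0\}$, $W=B_n$, $S=B_v$, $T=B_{\log n}$, $\cS(x,\omega)=S_x$ and $\bM=\bL$. The measure $\bL$ has density $\tau/n^2$ on $B_n$. So the map $x\mapsto x/n$, which preserves $\dKR$, takes $\Xi$ to $\Psi_n$ and $\zeta$ to a copy of $\nu\cap B_1$. We have $E_1=0$ and $E_2=O(n^{-2}\log^2n)$. Since $r=\log n-2v\sim\log n$, also $F=O(n^4e^{-r^2/2})=O(n^{-1})$.

The integrand of $E_3$ vanishes if $|x-y|\le v$. Otherwise $B_v(y)$ contains a disc $D$ of radius $v/2$ that is disjoint from $B_v(x)$, namely the one centered at $y+\frac v2\frac{y-x}{|y-x|}$. By (NA), applied to the negatives of two indicators, and by \eqref{e:inter}, the integrand is at most
\[
\P\big(\eta(B_v(x))=0,\ \eta(D)=0\big)\le p_2(v)\,p_2(v/2)=e^{-(17/64+o(1))v^4}=n^{-17/8+o(1)},
\]
uniformly in $x$ and $y$. Hence $E_3\le n^2(\log n)^2\,n^{-17/8+o(1)}=n^{-1/8+o(1)}$, which proves the theorem.
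\end{proof}

\end{document}
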